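# Multiplying Correlated Events: Pseudorandom Generators and Pessimistic Estimators for Syntactic Read-$k$ Branching Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Van Zuylen [21] showed that pessimistic estimators can be multiplied if they satisfy certain correlation conditions. We show how to derandomize intersections of events without such conditions, provided that the events are decided by branching programs that together read each random bit a bounded number of times. For every fixed $k$ and $\delta>0$, we construct a pseudorandom generator with seed length $O(n^\delta\log(s/\varepsilon))$ that fools, with error $\varepsilon$, all deterministic syntactic read-$k$ branching programs of size $s$ on $n$ bits. The programs may choose adaptively which bit to read next, and the generator does not depend on the program. The result extends to events built by disjoint unions and intersections, if every bit has formal degree at most $k$. For programs and circuits of polynomial size, this gives deterministic additive approximation of probabilities, and nearly tight pessimistic estimators, in subexponential time.

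**Keywords:** derandomization, pessimistic estimators, pseudorandom generators, read-$k$ branching programs, approximate counting.

## 1 Introduction

We study the derandomization of algorithms whose success is an intersection of several events. Often each event is easy to handle by itself, in the sense that we can compute its probability given any partial assignment to the random bits. The difficulty is that the events share bits, and that they inspect these bits in unrelated orders.

The usual tool is Raghavan's method of pessimistic estimators [18]. One fixes the bits one at a time, guided by a computable lower bound on the conditional probability of success. Van Zuylen [21] asked when estimators for several events can be combined into an estimator for their intersection. She showed that they can be multiplied if they are nonnegative and uncorrelated at each step, or if one is nondecreasing conditioned on the other. She used this to derandomize algorithms for max TSP and maximum triangle packing.

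Some assumption is needed, unless one can derandomize general circuits. For a circuit $C$, consider the events $\{x_{n+1}=1\}$ and $\{x_{n+1}=C(x_1,\dots,x_n)\}$. Both have conditional probability $1/2$ until the last bit is fixed, so both have exact estimators. A nearly tight estimator for their intersection would approximate the acceptance probability of $C$.

We assume nothing about correlation, and instead limit how often a bit is used. Suppose that each event is decided by a read-once branching program, so that its conditional probabilities can be found by dynamic programming. Suppose also that each bit occurs in at most $k$ of the programs. Running the programs one after another decides the intersection. The result is a *syntactic read-$k$ branching program*: no path in its graph tests any bit more than $k$ times. Exponential lower bounds for this model were proved over thirty years ago by Okolnishnikova [17] and by Borodin, Razborov and Smolensky [6]. We give a derandomization of nearly matching strength.

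Our basic step uses the Cauchy–Schwarz inequality to discard the end of a computation, at the price of running its beginning twice. For an adaptive program this appears to make matters worse, because the two runs may read the bits in different orders, and the number of reads goes up. We therefore cut the program into pieces first, and force both runs through the same pieces. After $k$ steps the number of reads has grown by a constant factor, but the number of bits that matter has dropped by a polynomial factor. We then cut again. After a constant number of such phases, only a constant number of bits matter.

### 1.1 Results and Related Work

Our main result (Theorem 11) is an explicit generator with seed length
$$O\big(n^{\delta}\log(s/\varepsilon)\big),\qquad\text{for any fixed } k \text{ and } \delta>0,$$
that $\varepsilon$-fools syntactic read-$k$ programs of size $s$. The programs may be deterministic or, more generally, unambiguous (Definition 7). The seed length is sublinear even for size $2^{n^{1-2\delta}}$, and its dependence on the size is optimal up to a factor $O(n^\delta)$ (Remark 12).

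In Section 4 we apply this to events that are built from the bits by disjoint unions and intersections. When only events on disjoint sets of bits are intersected, the sum and product rules of [21] give an exact estimator. We allow any intersections that keep the formal degree of every bit bounded by a constant. For circuits of size $s$, we obtain estimators that lose an additive $\varepsilon$ and are computable in time $(s/\varepsilon)^{O(n^\delta)}$ (Theorem 15). This is subexponential time, whereas the estimators of [21] take polynomial time. We do not obtain new approximation ratios for the two problems studied there.

For read-once programs of polynomial size, polylogarithmic seed length is known. It was achieved by Nisan [16] for a known reading order, by Forbes and Kelley [11] for an unknown order, and by Chen, Lyu, Tal and Wu [7] for an adaptive order.

For $k\ge2$, the bounds known to us are much weaker. Gurjar and Volk [12] obtain seed length $\tilde O(n^{1-1/2^{k-1}})$ for polynomial-size programs that are *oblivious*, meaning that the reading sequence is fixed, and their generator must know the sequence. For an unknown fixed sequence, Bogdanov, Papakonstantinou and Wan [5] obtain $(1-\Omega(1))n$. The generator of Impagliazzo, Meka and Zuckerman [14] handles arbitrary programs, but its seed length $s^{1/2+o(1)}$ gives nothing when $s\ge n^2$. Cheng and Wu [9] derandomize logspace machines that visit each cell of a two-way random tape a bounded number of times; see also [8]. A tape head, unlike our programs, cannot jump between bits. (The bibliography of [8] lists a paper entitled *Improved pseudorandom generators for read-$k$ branching programs*, which we have not seen.) We are not aware of an earlier subexponential-time deterministic algorithm for estimating the acceptance probability of polynomial-size syntactic read-$k$ programs for general constant $k$, even when the program is given as input.

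We use several known ideas. The shape of the generator, and the grouping of Fourier coefficients in Lemma 5, are those of Forbes and Kelley [11], who build on [1,13]. In their setting the second moment that arises is a low-degree polynomial. In ours it is a combination of products of programs, which we fool recursively. Repeated use of Cauchy–Schwarz is familiar from [3,20]. The way we cut a program in Lemma 9 is due to [6], and Lemma 14 follows the simulations in [4,19]. The new ingredients are the recursive criterion of Lemma 5 and the exchange of reads for variables in Lemma 10.

## 2 Pessimistic Estimators and Generators

Throughout, $n\ge2$, logarithms are to base two, and $U$ is uniform on $\{0,1\}^n$. We write $\mathbb E[F]$ for $\mathbb E[F(U)]$. If $a$ assigns values to some of the variables, the *restriction* $F|_a$ is obtained by substituting these values. We regard it as a function on $\{0,1\}^n$ that ignores the assigned variables.

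We use the definition of [21], specialized to independent uniform bits, and state running times separately.

**Definition 1 (Pessimistic Estimator).** *A pessimistic estimator with guarantee $y$ for $Y:\{0,1\}^n\to\mathbb R$ consists of functions $\phi^{(t)}:\{0,1\}^t\to\mathbb R$, $t=0,\dots,n$, such that $\phi^{(0)}\ge y$, $\phi^{(n)}\le Y$, and*
$$\tfrac12\big(\phi^{(t+1)}(a,0)+\phi^{(t+1)}(a,1)\big)\ge\phi^{(t)}(a)\qquad\text{for all } t<n,\ a\in\{0,1\}^t .$$

By always choosing the bit with the larger estimate, we find an $x$ with $Y(x)\ge y$.

For $\gamma\subseteq[n]$, let $\chi_\gamma(x)=(-1)^{\sum_{i\in\gamma}x_i}$.

**Definition 2 (Fooling).** *A random string $D\in\{0,1\}^n$ $\varepsilon$-fools $F$ if $|\mathbb E[F(D)]-\mathbb E[F]|\le\varepsilon$. It strongly $\varepsilon$-fools $F$ if it $\varepsilon$-fools $\chi_\gamma F$ for every $\gamma\subseteq[n]$. It fools a class if it fools every member. A generator with seed length $\sigma$ computes $D$ from $\sigma$ uniform bits, in time polynomial in $n$ and $\sigma$.*

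We need two standard generators. A string is *$\ell$-wise uniform* if every set of at most $\ell$ of its coordinates is uniformly distributed; seed length $O(\ell\log n)$ suffices for this [2]. A string is *$\eta$-biased* if it $\eta$-fools every $\chi_\gamma$; seed length $O(\log(n/\eta))$ suffices [15]. We identify subsets of $[n]$ with their indicator strings.

**Lemma 3.** *Let $\mathcal F$ be a class closed under restriction, and suppose that a generator with seed length $\sigma$ fools $\mathcal F$ with error $\varepsilon/(2n+2)$. Let $Y=\sum_e w_eY_e$ with $Y_e\in\mathcal F$ and $w_e\ge0$, and let $w=\sum_e w_e$. Then $Y$ has a pessimistic estimator with guarantee $\mathbb E[Y]-\varepsilon w$, each value of which is computed from $2^\sigma$ evaluations of the generator and of $Y$.*

*Proof.* Let $D$ be the output of the generator, and let $\theta=\varepsilon w/(2n+2)$. For $a\in\{0,1\}^t$, the number $\mu(a)=\mathbb E[Y|_a(D)]$ is within $\theta$ of $\mathbb E[Y|_a]$. Define $\phi^{(t)}(a)=\mu(a)-(2(n-t)+1)\theta$. Then
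$$\mathbb E[Y|_a]-2(n-t+1)\theta\ \le\ \phi^{(t)}(a)\ \le\ \mathbb E[Y|_a]-2(n-t)\theta .$$
The three conditions follow, since $\mathbb E[Y|_a]$ is the average of $\mathbb E[Y|_{(a,0)}]$ and $\mathbb E[Y|_{(a,1)}]$. □

We now give a condition under which a generator for one class yields a generator for another. It asks that a function can be written as a product in a sequence of ways, with the second factor ignoring more and more variables. There is no restriction on the complexity of the second factor.

**Definition 4 (Squaring).** *A function $F:\{0,1\}^n\to\{0,1\}$ squares into a class $\mathcal K$ if there are distinct indices $i_1,\dots,i_q$, $q\ge0$, such that the sets $A_j=\{i_1,\dots,i_j\}$ satisfy:*

*(i) for $j=1,\dots,q$, we can write $F=Y_jZ_j$ with $\{0,1\}$-valued $Y_j$ and $Z_j$, where $Z_j$ ignores the variables in $A_j$, and $Y_j|_a\cdot Y_j|_{a'}\in\mathcal K$ for all $a,a'\in\{0,1\}^{A_j}$;*

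*(ii) $F|_a\in\mathcal K$ for all $a\in\{0,1\}^{A_q}$.*

**Lemma 5.** *Let $\mathcal K$ be closed under restriction, let $F$ square into $\mathcal K$, and let $\ell\ge1$ be an integer. Let $D,T,U$ be independent, where $T\subseteq[n]$ is $\ell$-wise uniform and $D$ strongly $\eta$-fools $\mathcal K$ for $\eta=2^{-\ell}n^{-2\ell}$. Let $X$ agree with $D$ on $T$ and with $U$ elsewhere. Then $X$ strongly fools $F$ with error $2n2^{-\ell/2}$.*

*Proof.* Call a function a *mixture* if it has the form $\sum_p c_p\chi_{\gamma_p}K_p$ with $K_p\in\mathcal K$ and $\sum_p|c_p|\le1$. Every mixture $M$ satisfies
$$\big|\mathbb E[M(X)\mid T]-\mathbb E[M]\big|\le\eta\qquad\text{for every value of }T. \tag{1}$$
Indeed, once $T$ and $U$ are fixed, $M(X)$ is a mixture evaluated at $D$, because $\mathcal K$ is closed under restriction. Replacing $D$ by a uniform string therefore changes the expectation by at most $\eta$, and it makes $X$ uniform.

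Fix $\gamma$, and expand $F'=\chi_\gamma F$ in the variables of $A_q$:
$$F'=\sum_{S\subseteq A_q}\chi_SF'_S,\qquad F'_S=\mathbb E_{a\in\{0,1\}^{A_q}}\big[\chi_S(a)\,F'|_a\big].$$
By condition (ii), every term is a mixture. At most $n^\ell$ terms have $|S|<\ell$, so these contribute an error of at most $n^\ell\eta$.

We group the remaining terms by the $\ell$-th element of $S$ in the order $i_1,\dots,i_q$. Let $H_j$ be the sum of the terms for which this element is $i_j$. These are the terms for which $S\cap A_j$ belongs to
$$\mathcal A_j=\{\alpha\subseteq A_j:\ |\alpha|=\ell,\ i_j\in\alpha\}.$$
Fix $j$, and write $F'=Y'Z'$ with $Y'=\chi_{\gamma\cap A_j}Y_j$ and $Z'=\chi_{\gamma\setminus A_j}Z_j$. Since $Z'$ ignores $A_j$, expanding $F'$ in the variables of $A_j$ shows that
$$H_j=Z'\sum_{\alpha\in\mathcal A_j}\chi_\alpha G_\alpha,\qquad G_\alpha=\mathbb E_{a\in\{0,1\}^{A_j}}\big[\chi_\alpha(a)\,Y'|_a\big].$$
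The functions $G_\alpha$ also ignore $A_j$, so $\mathbb E[H_j]=0$. Parseval's identity gives $\sum_\alpha G_\alpha^2\le1$ pointwise.

To bound $\mathbb E[H_j(X)]$, we first average over the coordinates of $U$ in $A_j$. This does not affect $Z'$ or $G_\alpha$, and it removes the terms with $\alpha\not\subseteq T$. Hence, with
$$Q_T=\sum_{\alpha\in\mathcal A_j,\ \alpha\subseteq T}\chi_\alpha G_\alpha ,$$
the Cauchy–Schwarz inequality and $|Z'|\le 1$ give
$$\big|\mathbb E[H_j(X)]\big|=\big|\mathbb E[Z'(X)Q_T(X)]\big|\le\mathbb E\big[Q_T(X)^2\big]^{1/2}.$$

We have $Y'|_a=\pm Y_j|_a$, so by condition (i) each product $\chi_\alpha\chi_\beta G_\alpha G_\beta$ is a mixture. For $\alpha\ne\beta$, its expectation under the uniform distribution is zero. Applying (1) to each of the at most $n^{2\ell}$ terms of $Q_T^2$, we get
$$\mathbb E\big[Q_T(X)^2\mid T\big]\le\sum_{\alpha\in\mathcal A_j,\ \alpha\subseteq T}\mathbb E[G_\alpha^2]+n^{2\ell}\eta .$$
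Each $\alpha\in\mathcal A_j$ is contained in $T$ with probability $2^{-\ell}$. Averaging over $T$ therefore gives $\mathbb E[Q_T(X)^2]\le2\cdot2^{-\ell}$.

The total error is at most $n^\ell\eta+n\sqrt2\cdot2^{-\ell/2}\le 2n2^{-\ell/2}$. □

Lemma 5 replaces about half of the uniform bits. We repeat it to replace all of them. Let $R=\lceil\log n\rceil+1$. Take independent copies $D_1,\dots,D_R$ of $D$ and $T_1,\dots,T_R$ of $T$, and one more independent $\ell$-wise uniform string $B$. Define $D^+$ by letting its $i$-th bit be the $i$-th bit of $D_t$, where $t$ is the smallest index with $i\in T_t$. If there is no such $t$, use the $i$-th bit of $B$.

**Lemma 6.** *Let $\mathcal F$ and $\mathcal K$ be closed under restriction, and suppose that every member of $\mathcal F$ squares into $\mathcal K$. If $D$ strongly fools $\mathcal K$ with error $2^{-\ell}n^{-2\ell}$, then $D^+$ strongly fools $\mathcal F$ with error $3n^22^{-\ell/2}$.*

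*Proof.* Fix $F\in\mathcal F$ and $\gamma$. Let $X^{(t)}$ agree with $D^+$ on $T_1\cup\dots\cup T_t$ and with $U$ elsewhere, so that $X^{(0)}=U$. Fixing the first $t-1$ pairs $(D_1,T_1),\dots,(D_{t-1},T_{t-1})$ restricts $\chi_\gamma F$ to a function $\pm\chi_{\gamma'}\tilde F$ with $\tilde F\in\mathcal F$. By Lemma 5, the expectations of $\chi_\gamma F$ under $X^{(t-1)}$ and $X^{(t)}$ differ by at most $2n2^{-\ell/2}$.

The probability that at least $\ell$ coordinates lie outside $T_1\cup\dots\cup T_R$ is at most $n^\ell2^{-R\ell}\le2^{-\ell}$. If fewer do, then $B$ is uniform on these coordinates. So passing from $X^{(R)}$ to $D^+$ changes the expectation by at most $2\cdot2^{-\ell}$. Since $R\le n$, the total error is at most $3n^22^{-\ell/2}$. □

The construction of $D^+$ does not depend on $F$ or on the indices in Definition 4. These are used only in the analysis.

## 3 Read-$k$ Branching Programs

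We work with a model that is slightly more general than deterministic programs, because we need it in Section 4.

**Definition 7 (Program).** *A program is a directed acyclic graph with two designated nodes, the source and the sink, in which each edge is unlabeled or labeled by a literal. Its size is the number of nodes plus edges. A path is consistent with $x$ if $x$ satisfies all its labels. The program outputs 1 on $x$ if some source–sink path is consistent with $x$, and 0 otherwise. It is*

*(i) (syntactic) read-$k$ if no path, consistent or not, has more than $k$ labels on the same variable;*

*(ii) unambiguous if, for every $x$ and every node $v$, at most one path from the source to $v$ is consistent with $x$.*

In a deterministic branching program, every nonterminal node has exactly two outgoing edges, labeled $x_i$ and $\bar x_i$ for some $i$. Such a program is unambiguous.

Let $\mathcal B(k,s,\nu)$ be the class of functions on $\{0,1\}^n$ that depend on at most $\nu$ variables and are computed by an unambiguous read-$k$ program of size at most $s$. This class is closed under restriction: we delete the edges whose labels become false and erase the labels that become true. We can multiply two unambiguous programs by identifying the sink of the first with the source of the second. The result is unambiguous, and the bounds on size and on the number of reads add up.

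For given $k$, $s$ and an integer $b\ge1$, we define a sequence of intermediate classes.

**Definition 8 (Chains).** *For $0\le i\le k$, the class $\mathcal C_i$ consists of the products $f_1\cdots f_m$, $m\ge0$, of $\{0,1\}$-valued functions for which there are sets $V_1,\dots,V_m,W\subseteq[n]$ such that:*

*(a) $f_t$ depends only on the variables in $V_t$, and $|V_t|\le b$;*

*(b) $|W|\le ib$, and every variable outside $W$ lies in at most $k-i$ of the sets $V_t$;*

*(c) every initial product $f_1\cdots f_t$ is computed by an unambiguous read-$(2^ik)$ program of size at most $2^is$.*

Each $\mathcal C_i$ is closed under restriction, since we can keep the same sets. A function in $\mathcal C_k$ depends only on the variables in $W$, so
$$\mathcal C_k\subseteq\mathcal B(2^kk,\ 2^ks,\ kb). \tag{2}$$

We first write a program as a sum of chains, using the cuts of Borodin, Razborov and Smolensky [6]. We include the proof because we also need property (c).

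**Lemma 9.** *Every $F\in\mathcal B(k,s,\nu)$ is a sum of at most $s^{k\nu/b+1}$ functions from $\mathcal C_0$.*

*Proof.* Take a program for $F$. After restricting the irrelevant variables, at most $\nu$ variables occur in its labels. For nodes $u$ and $v$, let $L(u,v)$ be the set of variables that occur on at least one path from $u$ to $v$.

We cut a source–sink path as follows. Let $u_0$ be the source. If $u_{t-1}$ is not the sink, let $u_t$ be the first later node on the path that is the sink or satisfies $|L(u_{t-1},u_t)|\ge b$. Let $e_t=(v_t,u_t)$ be the edge by which the path enters $u_t$. We call the resulting sequence $(e_1,\dots,e_m)$ the *trace* of the path.

A variable lies in at most $k$ of the sets $L(u_{t-1},u_t)$. Otherwise we could concatenate paths between consecutive nodes $u_t$ to obtain a path on which it occurs more than $k$ times. All these sets except the last have at least $b$ elements, so $m\le k\nu/b+1$. There are fewer than $s$ edges, and hence at most $s^{k\nu/b+1}$ traces.

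Fix a trace. Let $V_t$ consist of $L(u_{t-1},v_t)$ and the variable on $e_t$, if there is one. By the choice of $u_t$ we have $|L(u_{t-1},v_t)|<b$, so $|V_t|\le b$. Also $V_t\subseteq L(u_{t-1},u_t)$. Let $f_t(x)=1$ if some path from $u_{t-1}$ that ends with $e_t$ is consistent with $x$, and let $f_t(x)=0$ otherwise. Then (a) and (b) hold with $i=0$ and $W=\emptyset$.

For (c), let $P_t$ be the union of the paths from $u_{t-1}$ that end with $e_t$. The nodes of $P_t$ lie between $u_{t-1}$ and $u_t$ in a topological order, and $e_t$ is its only edge into $u_t$. Hence $P_1\cup\dots\cup P_t$, with sink $u_t$, is a series composition that computes $f_1\cdots f_t$. It is a subgraph of the original program with the same source, so it is unambiguous, read-$k$, and of size at most $s$.

Finally, every source–sink path that contains $e_1,\dots,e_m$ has this trace, because $L(u_{t-1},v)\subseteq L(u_{t-1},v_t)$ for each node $v$ on a path from $u_{t-1}$ to $v_t$. So $f_1\cdots f_m$ indicates that there is a consistent source–sink path with the given trace. There is at most one consistent source–sink path, and therefore $F$ is the sum of these products over all traces. □

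**Lemma 10.** *For $0\le i<k$, every member of $\mathcal C_i$ squares into $\mathcal C_{i+1}$.*

*Proof.* Let $F=f_1\cdots f_m$, with sets $V_t$ and $W$ as in Definition 8. For a variable $p$ in $(V_1\cup\dots\cup V_m)\setminus W$, let $\mathrm{last}(p)$ be the largest $t$ with $p\in V_t$. Let $i_1,\dots,i_q$ list these variables in nondecreasing order of $\mathrm{last}$.

Fix $j$, let $\tau=\mathrm{last}(i_j)$, and put
$$Y_j=f_1\cdots f_\tau,\qquad Z_j=f_{\tau+1}\cdots f_m .$$
No variable of $A_j$ lies in a set $V_t$ with $t>\tau$, so $Z_j$ ignores $A_j$. For $a,a'\in\{0,1\}^{A_j}$ we have
$$Y_j|_a\cdot Y_j|_{a'}=g_1\cdots g_\tau,\qquad\text{where } g_t=f_t|_a\cdot f_t|_{a'} .$$
We claim that this product belongs to $\mathcal C_{i+1}$, with the sets $V'_t=V_t\setminus A_j$ and $W'=W\cup V_\tau$.

Property (a) is immediate, and $|W'|\le(i+1)b$. Consider a variable $p\notin W'$ that lies in some $V'_t$. It comes after $i_j$ in our list, so $\mathrm{last}(p)\ge\tau$. Since $p\notin V_\tau$, in fact $\mathrm{last}(p)>\tau$. Thus at least one of the sets containing $p$ has been discarded, and $p$ lies in at most $k-i-1$ of $V'_1,\dots,V'_\tau$. This proves (b). Each initial product $g_1\cdots g_t$ is the product of two restrictions of $f_1\cdots f_t$, which proves (c).

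It remains to check condition (ii) of Definition 4. For $a\in\{0,1\}^{A_q}$, the factor $f_t|_a$ depends only on $V_t\cap W$. Using these sets and the same $W$, we see that $F|_a\in\mathcal C_{i+1}$. □

**Theorem 11.** *Fix an integer $k\ge1$ and $\delta>0$. For all $n,s\ge2$ and $0<\varepsilon\le1/2$, there is an explicit generator with seed length $O(n^\delta\log(s/\varepsilon))$ that $\varepsilon$-fools every unambiguous syntactic read-$k$ program of size at most $s$ on $n$ variables. In particular, it fools every deterministic such program.*

*Proof.* Choose an integer $d>1/\delta$, and let $r=\lceil n^{1/d}\rceil$. The constants in this proof depend only on $k$ and $d$. Set $k_0=k$, $s_0=s$, $c_0=1$, and
$$k_{h+1}=2^{k_h}k_h,\qquad s_{h+1}=2^{k_h}s_h,\qquad c_{h+1}=k_hc_h .$$
For $h=0,\dots,d$, let
$$\mathcal B_h=\mathcal B(k_h,\ s_h,\ c_hr^{d-h}).$$
Then $k_h$ and $c_h$ are constants, and $s_h=O(s)$. Since $r^d\ge n$, the class $\mathcal B_0$ contains all the functions that we want to fool.

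Let $\lambda_0=r\lceil\log(ns)\rceil$. We say that a class has *cost* $C\ge1$ if, for every integer $\lambda\ge\lambda_0$, we have a generator with seed length at most $C\lambda$ that strongly $2^{-\lambda}$-fools it. We make three observations.

First, $\mathcal B_d$ has cost $O(1)$. A member depends on at most $c_d$ variables. Its product with a character is therefore a combination of at most $2^{c_d}$ characters, with coefficients in $[-1,1]$. So a $2^{-\lambda-c_d}$-biased string suffices.

Second, if $\mathcal F$ and $\mathcal K$ are as in Lemma 6 and $\mathcal K$ has cost $C$, then $\mathcal F$ has cost $O(C\log^2n)$. To see this, take $\ell=10\lambda$, and let $D$ be the generator for $\mathcal K$ with parameter $\lambda'=20R\lambda$. Then $2^{-\lambda'}\le2^{-\ell}n^{-2\ell}$, so Lemma 6 applies. Since $\lambda\ge\log n\ge1$, the error of $D^+$ is at most $3n^22^{-5\lambda}\le2^{-\lambda}$. Its seed length is
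$$R\cdot C\lambda'+(R+1)\cdot O(\ell\log n)=O(C\lambda\log^2n).$$

Third, for $h<d$, consider the classes $\mathcal C_0,\dots,\mathcal C_{k_h}$ with parameters $k_h$, $s_h$ and $b=c_hr^{d-h-1}$. By Lemma 9, each member of $\mathcal B_h$ is a sum of at most $s_h^{k_hr+1}=2^{O(\lambda_0)}$ members of $\mathcal C_0$. It therefore suffices to fool $\mathcal C_0$ with parameter $\lambda+O(\lambda_0)=O(\lambda)$. So if $\mathcal C_0$ has cost $C$, then $\mathcal B_h$ has cost $O(C)$.

Now suppose that $\mathcal B_{h+1}$ has cost $C$. By (2), so does $\mathcal C_{k_h}$. By Lemma 10 and $k_h$ applications of the second observation, $\mathcal C_0$ has cost $O(C\log^{2k_h}n)$. By the third observation, so does $\mathcal B_h$. Starting from $\mathcal B_d$, we conclude that $\mathcal B_0$ has cost $O(\log^Kn)$, where $K=2(k_0+\dots+k_{d-1})$ is a constant.

Taking $\lambda=\lambda_0+\lceil\log(1/\varepsilon)\rceil$ gives seed length
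$$O\Big(\big(n^{1/d}\log(ns)+\log(1/\varepsilon)\big)\log^Kn\Big)=O\big(n^\delta\log(s/\varepsilon)\big).$$
The generator is obtained from a small-bias string by a constant number of applications of the map $D\mapsto D^+$, with parameters that depend only on $k,\delta,n,s$ and $\varepsilon$. It is therefore computable in time polynomial in $n$ and $\log(s/\varepsilon)$. □

*Remark 12 (Dependence on the size).* Suppose that a generator has seed length $\sigma<n$. Taking one path for each string in its range gives an unambiguous read-once program of size at most $3n2^\sigma$. This program accepts every output of the generator, but at most half of all strings. So a generator with error below $1/2$ for size $s$ needs seed length at least $\min\{n,\log(s/3n)\}$, already for $k=1$.

## 4 Unions and Intersections of Events

We return to the setting of [21], in which the analysis of an algorithm builds the event of interest from simpler events. We identify events with their indicator functions.

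**Definition 13 (Event Circuit).** *An event circuit is an acyclic circuit in which each gate is a literal, the intersection of two earlier gates, or the union of two earlier gates that are disjoint as events. Its size is the number of gates. The degree of $x_i$ is 1 at the literals $x_i$ and $\bar x_i$, and 0 at other literals. Degrees add at an intersection, and we take their maximum at a union. The circuit is read-$k$ if every variable has degree at most $k$ at the output.*

A gate may be used any number of times. For $k=1$ these are the deterministic decomposable circuits of knowledge compilation [10]. In that case the two sides of an intersection depend on different bits, so their conditional probabilities are uncorrelated at every step, and Lemmas 3 and 7 of [21] give an exact estimator. For $k\ge2$ the two sides may be correlated in either direction.

**Lemma 14.** *A read-$k$ event circuit of size $s\ge2$ is equivalent to an unambiguous read-$k$ program of size $s^{O(\log(kn))}$.*

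*Proof.* Let the *weight* of a gate be the sum of the degrees of all variables at that gate. Weights are at least 1, and the output has weight at most $kn$. The nodes of the program are stacks of gates. We start with the stack that contains only the output, and include all stacks that can be reached by the following moves.

- If the top gate is a literal, remove it, along an edge labeled by that literal.
- If it is a union, replace it by either of its inputs. This gives two unlabeled edges.
- If it is an intersection, replace it by both inputs, with an input of smallest weight on top. This gives one unlabeled edge.

Each move replaces a gate by earlier gates or removes it, so the graph is acyclic. The sum of the degrees of $x_i$ over the stack starts at no more than $k$. It never increases, and it drops by one along each edge labeled $x_i$ or $\bar x_i$. Hence the graph is read-$k$.

The moves preserve the property that each gate in the stack weighs at least as much as all the gates above it together. The total weight is at most $kn$, so a stack has at most $\log(kn)+1$ gates. This gives the bound on the size.

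By induction along the moves, the number of paths from a stack to the empty stack that are consistent with $x$ is the product of the values of its gates at $x$. For a union, this step uses that the inputs are disjoint. In particular, the number is always 0 or 1. We now reverse all edges, and take the empty stack as the source and the initial stack as the sink. The resulting program is unambiguous and computes the output gate. □

**Theorem 15.** *Fix an integer $k\ge1$ and $\delta>0$, and let $s\ge2$ and $0<\varepsilon\le1/2$. Let $Y=\sum_ew_eY_e$ be a function of $n$ independent uniform bits, where $w_e\ge0$ and each $Y_e$ is computed by an unambiguous read-$k$ program or a read-$k$ event circuit of size at most $s$. Let $w=\sum_ew_e$. Using $(s/\varepsilon)^{O(n^\delta)}$ arithmetic operations and evaluations of $Y$, we can deterministically*

*(i) approximate $\mathbb E[Y]$ to within $\varepsilon w$;*

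*(ii) compute any value of a pessimistic estimator for $Y$ with guarantee $\mathbb E[Y]-\varepsilon w$;*

*(iii) find an $x$ with $Y(x)\ge\mathbb E[Y]-\varepsilon w$.*

*The programs and circuits need not be given to the algorithm.*

*Proof.* By Lemma 14, every $Y_e$ lies in $\mathcal B(k,s',n)$ for some $s'=s^{O(\log(kn))}$. Apply Theorem 11 with size $s'$, exponent $\delta/2$ and error $\varepsilon/(2n+2)$. The seed length is
$$O\big(n^{\delta/2}(\log n\log s+\log(n/\varepsilon))\big)=O\big(n^\delta\log(s/\varepsilon)\big).$$
Averaging $Y$ over the outputs of the generator gives (i), and Lemma 3 gives (ii). An output on which $Y$ is largest gives (iii). □

In particular, consider any number of events, each given by a read-once event circuit or a deterministic read-once program, such that each bit occurs in at most $k$ of them. Converting the circuits by Lemma 14 and composing all the programs in series gives an unambiguous read-$k$ program for the intersection. If the total size is polynomial and $k$ is fixed, we therefore obtain in subexponential time an estimator whose guarantee is within $1/\mathrm{poly}(n)$ of the true probability of the intersection, however the events are correlated.

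Two questions remain. The exponent $K$ in the proof of Theorem 11 is a tower of height about $1/\delta$, and we do not know whether polylogarithmic seed length can be achieved explicitly for adaptive programs. Also, Lemma 9 uses that the bound on the number of reads holds on all paths. Our proof does not cover *semantic* read-$k$ programs, for which the bound is required only on consistent paths.
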